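# Byte Pair Encoding Sorts the Alphabet: Exact Utility on Long Uniformly Random Strings

Claude

*Autonomous unpublished manuscript*

## Abstract

Byte Pair Encoding (BPE) builds a vocabulary by repeatedly merging a most frequent adjacent pair. Its worst-case approximation ratio is now known. On uniformly random strings over $n$ letters, its ratio has only been conjectured, and only for the first $n^2/4$ merges. We analyze such strings as $n\to\infty$, assuming their length is at least $n^{150}$.

We first show that BPE sorts the alphabet by recursive bisection, as quicksort does. This gives its exact limiting utility for $cn^2$ merges, for every $c\le 1/2$. We then find the exact optimal utility in the same range by solving an extremal problem for directed graphs.

Among budgets $o(n^3)$, BPE is asymptotically optimal precisely up to $n^2/4$ merges. At that budget its expected ratio is $1-(1+o(1))/(8n)$, and we prove the imbalance predicted by the random maximum-edge model. With $n^2$ merges, BPE compresses less than a fixed list chosen without seeing the string.

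# Chapter 1. Introduction

## 1.1 Motivation

BPE began as a compression method [2] and is now a standard way to build the tokenizers of language models [3]. On adversarial inputs it can lose more than half of the achievable compression. Those inputs are carefully engineered, so it is natural to ask what happens on typical ones.

The thesis [1] took up this question for uniformly random strings. It observed that the first merges divide the alphabet into left letters and right letters, and proposed a *random maximum-edge model* for this division. The model predicts that BPE is nearly optimal for $n^2/4$ steps. The thesis asked for a proof, for the behavior of BPE after those steps, and for how long near-optimality lasts.

Expected frequencies cannot settle these questions, because all pairs of distinct letters are tied in expectation. Sampling noise breaks the ties, and later ties are broken by noise that has already influenced earlier choices. The outcome matters at first order: a vanishingly small bias in the letter probabilities changes the limiting ratio from $1$ to about $0.874$.

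## 1.2 Preliminaries

Let $\Sigma=\{1,\dots,n\}$. We call its elements *letters*, to distinguish them from tokens created by merges.

**Standing assumption.** The string $S$ is uniform in $\Sigma^N$, except in Theorem 5.6. We let $n\to\infty$ with $N\ge n^{150}$. The exponent has not been optimized.

Put $\lambda=N/n^2$. We write w.h.p. for "with probability tending to one," and $\tilde O$ hides powers of $\log n$. We use the Azuma–Hoeffding inequality and McDiarmid's inequality [4]. The latter says that if changing one letter changes a function of $S$ by at most $b$, then the function deviates from its mean by $t$ with probability at most $2\exp(-2t^2/(Nb^2))$.

## 1.3 Problem Definition

**Merges.** A merge chooses an ordered pair of tokens and replaces its non-overlapping occurrences, from left to right, by a new token. Its *utility* is the number of replacements. Its *value* is its utility divided by $\lambda$.

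**BPE and OPT.** BPE always makes a merge of largest utility. Our results hold for every tie-breaking rule. We write $\mathrm{BPE}(S,m)$ for the total utility of its first $m$ merges, and $\mathrm{OPT}(S,m)$ for the largest total utility of at most $m$ merges.

## 1.4 Related Work

Zouhar et al. [5] formulated BPE as an optimization problem. Kozma and Voderholzer [6] proved the first constant guarantee, and the extended version of their paper bounds the worst-case ratio above by $(1-e^{-2})/2$. Baliga, Xie and Byju [7] proved the matching lower bound.

For random sources, Benedetto, Caglioti and Gabrielli [8] studied entropy under repeated pair substitution. Rajaraman, Jiao and Ramchandran [9] bounded the cross-entropy attained with a sequential variant of BPE. Avalos and Can [10] derived flow equations for expected pair frequencies under closure approximations. These works do not determine the ratio to the optimum at a given budget.

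The closest work is [1]. The bipartite structure of the first phase, the optimal strategy for $n^2/4$ merges, and the random maximum-edge model with its prediction $\mathbb E D^2\approx n/4$ all come from there.

Our Gaussian comparison uses Lindeberg's method with smoothed maxima and minima, as in [11, 12]. The extremal problem of Chapter 4 is related to de Valk's problem of minimizing the density of directed two-edge paths [13]. Our proof uses symmetrization in the style of Zykov [14].

## 1.5 Main Results

Let $Q_k=\prod_{j=1}^k(1-2^{-j})$, with $Q_0=1$, and let $Q=\lim Q_k=0.288788\ldots$. We define two functions on $[0,1/2]$.

- $F$ is continuous, $F(0)=0$, and $F$ has slope $Q_k$ between $(1-2^{-k})/2$ and $(1-2^{-k-1})/2$.
- For $c<1/2$, let $j=\lfloor 1/(1-2c)\rfloor$, and let $a>b\ge0$ solve $ja+b=1$ and $ja^2+b^2=1-2c$. Then $G(c)=(1-a)^j(1-b)$. We set $G(1/2)=1/e$.

**Structure.** W.h.p. there is an ordering of the alphabet whose $\binom n2$ increasing pairs are all merged before BPE creates any token of length three (Theorem 2.5).

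**Exact utilities.** For $0\le c\le1/2$, in probability,
$$\frac{\mathrm{BPE}(S,\lfloor cn^2\rfloor)}{N}\to F(c),\qquad \frac{\mathrm{OPT}(S,\lfloor cn^2\rfloor)}{N}\to G(c)$$
(Theorems 3.1 and 4.1).

| $c$ | $F(c)$ | $G(c)$ | Ratio |
|---|---|---|---|
| $0<c\le 1/4$ | $c$ | $c$ | $1$ |
| $1/3$ | $7/24$ | $8/27$ | $0.984$ |
| $3/8$ | $5/16$ | $81/256$ | $0.988$ |
| $1/2$ | $(1-Q)/2$ | $1/e$ | $0.967$ |

**The first phase.** Its expected length is $n^2/4-n/16+\tilde O(\sqrt n)$, as predicted in [1]. The expected ratio at $\lfloor n^2/4\rfloor$ merges is $1-1/(8n)+\tilde O(n^{-3/2})$ (Theorem 5.1).

**The end of optimality.** For fixed $\varepsilon>0$ and $(1/4+\varepsilon)n^2\le m=o(n^3)$, the ratio is w.h.p. bounded away from one (Theorem 5.5). Beyond $n^2/2$ merges we prove bounds, and do not find the exact curves.

# Chapter 2. The Structure of BPE on a Random String

In this chapter we compute pair frequencies after a hierarchy of bipartite merges. We then show that BPE builds such a hierarchy.

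## 2.1 Split Trees

**Definition 2.1 (Split tree).** A split tree $T$ is a binary tree of sets with root $\Sigma$. Each internal node $C$ has a *split* $(A,B)$, an ordered partition into its two nonempty children. Pairs in $A\times B$ are *forward*, and pairs in $B\times A$ are *backward*.

To apply $T$ to a string, merge the forward pairs of each split, from the root downward. Occurrences belonging to one split cannot overlap, and merges on disjoint sets of letters commute, so the result is well defined. An occurrence of a word *survives* if none of its letters is merged.

Define
$$L(x)=\prod_{(A,B):\,x\in B}\Big(1-\frac{|A|}n\Big),\qquad R(x)=\prod_{(A,B):\,x\in A}\Big(1-\frac{|B|}n\Big).$$
For nodes, put $d(\Sigma)=1$, $d(A)=d(C)(1-|B|/n)$ and $d(B)=d(C)(1-|A|/n)$. Then $L(x)R(y)=d(C)$ for $x,y$ in a leaf $C$. If $C'$ is a descendant of $C$, then
$$d(C')\ge d(C)\Big(1-\frac{|C|-|C'|}{n}\Big).\tag{1}$$
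In particular, $d(C)\ge |C|/n$.

On a two-sided infinite string, set $f_i^\Sigma=g_i^\Sigma=1$. For a split $(A,B)$ of $C$, set
$$f_i^A=f_i^C,\qquad f_i^B=f_i^C-\mathbf 1[S_{i-1}\in A]\,f_{i-1}^C,$$
$$g_i^B=g_i^C,\qquad g_i^A=g_i^C-\mathbf 1[S_{i+1}\in B]\,g_{i+1}^C.$$
If $C$ has depth $k$, then $f_i^C$ depends only on the $k$ letters before position $i$, and $g_i^C$ only on the $k$ letters after it.

**Lemma 2.2.** These variables take values in $\{0,1\}$. Suppose $S_i\cdots S_j$, with $j>i$, contains no forward adjacent pair, and its end letters lie in leaves $C$ and $C'$. Then it survives exactly when $f_i^Cg_j^{C'}=1$. Consequently, such a word $x_1\cdots x_k$ occurs and survives at a given position with probability $L(x_1)R(x_k)n^{-k}$.

*Proof.* We claim that if $S_i$ lies in the leaf $C$ and $(S_i,S_{i+1})$ is not forward, then $f_i^C$ indicates whether $S_i$ survives. Use induction on the number of splits.

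A new split $(A,B)$ of a leaf $C$ can affect such a letter only if $S_i\in B$ and $S_{i-1}\in A$. In that case $(S_{i-1},S_i)$ was not previously forward. So $S_i$ had survived, and $S_{i-1}$ had survived exactly when $f_{i-1}^C=1$. This is the stated recursion. The argument for $g$ is symmetric.

Interior letters of the word cannot be merged. The two contexts are independent, and the recursions give them expectations $L(x_1)$ and $R(x_k)$. ∎

**Lemma 2.3.** With probability at least $1-e^{-n}$, the following holds for every split tree, every $2\le k\le n$, and all sets $A_1,\dots,A_k\subseteq\Sigma$ with no forward pair in any $A_i\times A_{i+1}$. The number of surviving occurrences of words in $A_1\times\dots\times A_k$ is within $\lambda n^{-20}$ of
$$Nn^{-k}\sum_{x_1\in A_1,\dots,x_k\in A_k} L(x_1)R(x_k).$$

*Proof.* By Lemma 2.2, the mean is within $O(n)$ of this expression. Changing one letter changes the count by $O(n)$. Apply McDiarmid's inequality and a union bound over the $e^{O(n^2)}$ choices. ∎

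We call such strings *typical*. In a typical string, every merge involving a non-letter token has value at most $1/n+n^{-20}$, since it spells a fixed word of length at least three.

## 2.2 BPE Sorts the Alphabet

**Definition 2.4 (Orientation rule).** Give a score to each ordered pair of distinct letters in a set $C$, and scan the pairs by decreasing score. All letters start *free*. Accept $(x,y)$ if $x$ is not right and $y$ is not left, and then declare $x$ *left* and $y$ *right*.

When $|C|\ge2$, the scan ends with a split $(A,B)$ into left and right letters. The accepted pairs are exactly $A\times B$.

For $x,y$ in a node $C$, let $N^C_{xy}$ count the occurrences of $xy$ that survive the splits above $C$.

**Theorem 2.5.** Let $S$ be typical and $n$ large. There is a split tree with singleton leaves such that the following holds until BPE has merged all $\binom n2$ forward pairs.

1. BPE starts the split of a node $C$ only after completing the splits above it. It follows the orientation rule with scores $N^C_{xy}$, and each of these merges has value $d(C)\pm n^{-20}$.
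2. Every other merge joins two letters of a *sorted* node, meaning one that has already been divided into singletons.

*Proof.* We use induction on the steps. We maintain the tree of completed splits, and call its non-singleton leaves *open*. Each open leaf $C$ has a set $E_C$ of merged pairs in which no letter is both left and right. All remaining merges lie in sorted nodes. Since merges on disjoint sets of letters commute, they do not affect pairs inside open leaves.

Call a pair in an open leaf *eligible* if it is unmerged and the rule would accept it. If $C$ has no eligible pair, then $E_C$ is a complete split, and we add it to the tree. So every open leaf has an eligible pair. Such a pair has lost no occurrences to $E_C$, and its utility is $N^C_{xy}$.

We bound the values of the competing pairs, omitting errors of $O(n^{-20})$.

- An unmerged, ineligible pair $(x,y)$ of distinct letters in an open leaf $C$ has $(w,x)\in E_C$ or $(y,w)\in E_C$ for some $w$. It has lost its occurrences inside $wxy$ or $xyw$, so its value is at most $d(C)(1-1/n)$.
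- For $x$ in an open leaf $C$, the utility of $(x,x)$ is at most the count of $xx$ minus half the count of $xxx$. Its value is at most $d(C)(1-1/(2n))$.
- A pair with a non-letter token has value at most $1/n$, while every open leaf has $d(C)\ge2/n$.
- Consider a backward pair of a split $(A,B)$ of $C$, with an open leaf $C'$ below it, say $C'\subseteq A$. Its value is at most $d(C)(1-|A|/n)(1-|B|/n)=d(A)(1-|A|/n)$. By (1), $d(C')$ exceeds this by at least $2d(A)/n$.

In each case an eligible pair wins by at least $n^{-2}$. Forward pairs of completed splits no longer occur. Hence BPE chooses an eligible pair or a pair inside a sorted node.

Within an open leaf, BPE chooses an eligible pair of largest count, and an ineligible pair never becomes eligible again. This is the orientation rule. ∎

# Chapter 3. Balance of the Splits

In this chapter we show that sampling noise makes the splits nearly even.

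**Theorem 3.1.** For every fixed $K$, w.h.p. all nodes of depth $k\le K$ in BPE's tree have size $(2^{-k}+o(1))n$. Consequently, $\mathrm{BPE}(S,\lfloor cn^2\rfloor)/N\to F(c)$ in probability for $0\le c\le1/2$.

We treat independent scores first, then Gaussian scores with the true covariances, and finally the counts themselves. Constants may depend on $K$.

## 3.1 Independent Scores

Call a pair *effective* if scanning it now would change the state of a letter. An effective pair was effective at all earlier times, so it has not yet been scanned.

**Lemma 3.2.** For i.i.d. continuous scores on $s$ letters, the imbalance $D=|A|-|B|$ of the resulting split satisfies $\mathbb ED^2\le s$.

*Proof.* With $u$ free letters there are $u(s-1)$ effective pairs, and the next one scanned is uniform among them. This is the random maximum-edge model of [1]. The current imbalance rises by one with probability $|B|/(s-1)$ and falls by one with probability $|A|/(s-1)$. The expected change in $D^2$ is therefore $(s-u-2D^2)/(s-1)\le1$. There are at most $s$ such steps. ∎

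Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define $z$ by
$$1-\Phi(z)=(\log n)^2/n.$$
Suppose we have scores $W$ on a set $C'$ and scores $X$ on a set $C$. Call $x\in C'$ *clean* if $x\in C$ and the pairs containing $x$ with score above $z$ are the same, in the same order, in both systems.

**Lemma 3.3.** Fix $C'$ with $|C'|=\Theta(n)$. Let the scores $W_\omega$ be independent $N(m_\omega,1)$ variables with $|m_\omega|\le n^{-1/4}$. With probability $1-O(n^{-10})$:

1. every letter is assigned a side above level $z$;
2. simultaneously for all $C$ and $X$, if $r$ letters of $C'$ are not clean, then all but $O(r\log n)$ letters of $C'$ get the same side in both scans.

*Proof.* Condition on all scores being at most $\log n$, which preserves independence and discards negligible probability. As the level $t$ decreases, an unscanned pair $\omega$ arrives at rate $h(t-m_\omega)$, where $h=\varphi/\Phi$. For $z\le t\le\log n$, these rates agree up to a factor $1+o(1)$.

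Put $s=|C'|$. A free letter always belongs to at least $s-1$ effective pairs. It therefore remains free down to $z$ with probability $e^{-\Omega(\log^2n)}$. This proves (1).

For $Y\subseteq C'$, run a modified scan of $W$ down to $z$, in which the letters of $Y$ start as *unknown*. A free letter paired with an unknown letter becomes unknown. Pairs without unknown letters follow the usual rule, and other pairs do nothing.

Suppose $Y$ is the set of unclean letters. By induction along the modified scan, a letter that is not unknown has, at each of its pairs, the same state in all three scans. Indeed, its pairs come in the same order, and each decision affecting it involved two letters that were not unknown. It remains to bound the final number of unknown letters.

With $u$ free and $y$ unknown letters, at least $u(s-1)$ pairs are effective in the modified scan, and all are unscanned. Exactly $2uy$ of them create an unknown letter. So each of the at most $s$ effective steps increases $y$ by one with probability at most $3y/s$. For $0<\theta\le1$, the next value $y'$ satisfies
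$$\mathbb E[e^{\theta y'}\mid\text{past}]\le e^{\theta(1+6/s)y}.$$
Iterating gives $\mathbb E\exp(e^{-6}y_{\rm final})\le e^{|Y|}$. Thus $y_{\rm final}>20e^6|Y|\log n$ has probability at most $(en^{-20})^{|Y|}$. A union bound over nonempty $Y$ proves (2). ∎

## 3.2 Gaussian Scores

Here a node is specified together with its path from the root. There are $e^{O(n)}$ possible nodes of depth less than $K$. For each of them and $x,y\in C$, let
$$\chi^C_{xy}(i)=f_i^C\,\mathbf 1[S_i=x,\ S_{i+1}=y]\,g_{i+1}^C.$$
Let $(X^C_{xy})$ be the centered Gaussian family with
$$\operatorname{Cov}(X^C_{xy},X^{C'}_{x'y'})=n^2\sum_{j\in\mathbb Z}\operatorname{Cov}\big(\chi^C_{xy}(0),\chi^{C'}_{x'y'}(j)\big).$$
The *Gaussian tree* is grown to depth $K$ by applying the orientation rule to $X^C$ at each node $C$ that is reached.

Let $P_C$ be the orthogonal projection onto the $C\times C$ matrices with zero row and column sums. We extend such matrices by zero outside $C\times C$.

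**Lemma 3.4.** Let $C,C',C''$ be nodes of one tree, where $C\subseteq C''$ and $C'$ is not a proper descendant of $C$. For $M$ in the range of $P_C$,
$$\operatorname{Cov}\big(\langle M,X^{C''}\rangle,\ X^{C'}_{xy}\big)=\min\{d(C'),d(C'')\}\,M_{xy}.$$

*Proof.* The first variable corresponds to $f_0^{C''}M_{S_0S_1}g_1^{C''}$, which has mean zero. The functions $f^{C'}$ and $g^{C'}$ do not distinguish between letters of $C$. If $j\ne0$, one of the positions $0,1$ lies outside $\{j,j+1\}$. Averaging the letter there over $C$ shows that the $j$th term vanishes.

For $j=0$, both sides vanish unless $x,y\in C$. In that case $C'$ and $C''$ are nested. The variables $f$ and $g$ decrease down the tree, so the term has the stated value. ∎

**Lemma 3.5.** W.h.p. the nodes of depth $k\le K$ in the Gaussian tree have size $(2^{-k}+o(1))n$, and no two scores at any node of depth less than $K$ are within $n^{-7}$ of each other. At the root, the latter property fails with probability $O(n^{-3})$.

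*Proof.*

**Fresh noise at each node.** Reveal the matrices in breadth-first order, and put $\hat X^C=X^C/\sqrt{d(C)}$. For a node $C$ with parent $C^-$, let $\rho=\sqrt{d(C)/d(C^-)}$. At the root let $\rho=0$. Restricting the parent's matrix to $C\times C$, define
$$I^C=P_C(\hat X^C-\rho\hat X^{C^-})\big/\sqrt{1-\rho^2}.$$
By Lemma 3.4, this is a standard Gaussian in the range of $P_C$, independent of all matrices revealed earlier. This remains true when nodes are chosen adaptively, because those earlier matrices determine the choice.

For two pairs $\omega\ne\omega'$, let $M=P_C(\mathbf 1_\omega-\mathbf 1_{\omega'})$. The covariance of $X^C_\omega-X^C_{\omega'}$ with $\langle M,I^C\rangle$ is $\sqrt{d(C)(1-\rho^2)}\,\|M\|^2$. So this difference has conditional variance $\Omega(1)$ at the root, and whenever $C$ and its sibling have linear size. At such a node, some difference is at most $n^{-7}$ in absolute value with probability $O(n^4\cdot n^{-7})$. It now suffices to prove the claim about sizes.

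Complete each $I^C$ to an i.i.d. standard Gaussian matrix by adding independent noise in the kernel of $P_C$. Assemble the blocks of depth $k$, with fresh entries elsewhere, into an $n\times n$ matrix $Y_k$. Then $Y_0,\dots,Y_{K-1}$ are independent matrices with i.i.d. entries.

Define $Z^\Sigma=Y_0$, and at depth $k$ let $Z^C=\rho Z^{C^-}+\sqrt{1-\rho^2}\,Y_k$ on $C\times C$. By induction, $P_CZ^C=P_C\hat X^C$.

**Row and column effects.** Fix a possible node $C$ with $|C|\ge 2^{-K-1}n$ and a unit vector $\alpha$. The variable $\sum_{x,y}\alpha_x\chi^C_{xy}(0)$ has second moment at most $1/n$ and depends on $O(1)$ positions. Hence $\operatorname{Var}\sum_{x,y}\alpha_xX^C_{xy}=O(n)$.

The vector of row means of $X^C$ therefore has covariance of operator norm $O(1/n)$. By Gaussian concentration, its length exceeds $O(1)+t$ with probability $e^{-\Omega(nt^2)}$. The same holds for column means, and for each $Y_j$ restricted to $C\times C$.

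By a union bound, w.h.p. all these vectors have length $O(1)$, for all such $C$ at once. Consequently $\hat X^C_{xy}-Z^C_{xy}$ is always $O(1)$. It is $O(n^{-1/4})$ unless $x$ or $y$ belongs to a set of $O(\sqrt n)$ *exceptional* letters. Fix a constant $b_0$ that exceeds the $O(1)$ bound by at least one.

**Separating the depths.** Set $V_0=Y_0$ and $V_k=\sqrt{1-2^{-k}}\,V_{k-1}+2^{-k/2}Y_k$. For a fixed pair, the entries of $V_0,\dots,V_{K-1}$ are standard normals with correlations at most some $\rho_*<1$. Two given ones both exceed $z-b_0$ with probability at most
$$\exp\big(-(z-b_0)^2/(1+\rho_*)\big)=O(n^{-1-\kappa})$$
for some $0<\kappa<1$.

Thus the law of $(\max\{V_k(\omega),z-b_0\})_k$ is within total variation distance $O(n^{-1-\kappa})$ of the product of its marginals. Coupling pair by pair, we obtain *independent* i.i.d. standard Gaussian matrices $W_0,\dots,W_{K-1}$ such that, w.h.p.,
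$$\max\{V_k(\omega),z-b_0\}=\max\{W_k(\omega),z-b_0\}\quad\text{for all }k,$$
except on at most $n^{1-\kappa/2}$ *mismatched* pairs.

**Comparison with an ideal tree.** Grow an ideal tree using the scores $W_k$ at depth $k$. Its depth-$k$ nodes are independent of $W_k$. By Lemma 3.2, w.h.p. they have size $2^{-k}n+O(n^{2/3})$.

We prove by induction on depth that corresponding nodes $C$ and $C'$ of the Gaussian and ideal trees differ in $O(n^{1-\varepsilon})$ letters. Here $0<\varepsilon\le1/4$ may shrink at each step.

Assume this through depth $k$, and put $\delta=n^{-\varepsilon/2}$. As combinations of $Y_0,\dots,Y_k$, the matrices $Z^C$ and $V_k$ have coefficients differing by $O(n^{-\varepsilon})$. All entries of the $Y_j$ are $O(\log n)$ w.h.p., so $Z^C=V_k+O(\delta)$ entrywise.

Let $\Gamma$ be the graph of pairs with $\max\{V_k,W_k\}>z-b_0$. W.h.p. its maximum degree is $n^{o(1)}$. It contains every pair with $\hat X^C>z$ or $W_k>z$. Discard the letters of $C\triangle C'$, the exceptional letters, the endpoints of mismatched pairs, and all their neighbors in $\Gamma$.

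At a remaining letter, every pair of $\Gamma$ within $C\cup C'$ lies in $C\cap C'$ and satisfies $\hat X^C=W_k+O(\delta)$. So the letter is clean unless one of its $W_k$-scores above $z-b_0$ is within $O(\delta)$ of another such score or of $z$. The expected number of letters with this property is $\delta n^{1+o(1)}$.

Thus w.h.p. only $O(n^{1-\varepsilon'})$ letters are unclean, for some $\varepsilon'>0$. Lemma 3.3, applied conditionally on $C'$, completes the induction. ∎

## 3.3 From Gaussian Scores to Counts

A *history* lists, for each node of depth less than $K$, the effective pairs in the order they were scanned. There are $e^{O(n\log n)}$ histories. Each imposes polynomially many inequalities $X^C_\omega-X^C_{\omega'}\ge0$, saying that the chosen pair scores at least as high as the other effective pairs. For a set $\mathcal H$ of histories, let $\Lambda(X)$ be the maximum over $\mathcal H$ of the smallest of these differences.

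**Lemma 3.6.** $\Pr[\text{BPE's history lies in }\mathcal H]\le\Pr[\Lambda(X)\ge-n^{-7}]+O(n^{-3})$.

*Proof.* Put $\delta=n^{-7}/10$. Cut $S$ into $J=n^{62}$ equal blocks, discarding fewer than $J$ letters. Let $\xi_j$ be the vector of centered sums of $\chi^C_{xy}(i)/\sqrt\lambda$, over positions $i$ of block $j$ at distance more than $K$ from its ends. These vectors are i.i.d.

Pairs in the same node have the same mean. So coordinate differences of $\sum_j\xi_j$ equal $(N^C_\omega-N^C_{\omega'})/\sqrt\lambda$ up to $O(J/\sqrt\lambda)=o(\delta)$. If $S$ is typical and its history lies in $\mathcal H$, then $\Lambda(\sum_j\xi_j)\ge-\delta$. The covariances of $\sum_j\xi_j$ and $X$ differ entrywise by $O(J/\lambda)$.

Replace the maximum and the minima in $\Lambda$ by log-sum-exp approximations with parameter $\beta=O(n\log n/\delta)$, chosen so that the error is at most $\delta$. Composing with a smooth step gives a function $\Psi$ with
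$$\mathbf 1[\Lambda\ge-\delta]\le\Psi\le\mathbf 1[\Lambda\ge-10\delta].$$
The absolute values of its second and third partial derivatives sum to $O(\beta/\delta)$ and $O(\beta^2/\delta)=\tilde O(n^{23})$, respectively.

Write $X$ as a sum of $J$ i.i.d. Gaussian vectors. Their coordinates, and by McDiarmid's inequality those of $\xi_j$, are subgaussian with variance parameter $O(n^2/J)$. There are $e^{O(n)}$ coordinates, so each vector has expected cubed supremum norm $O((n^3/J)^{3/2})$.

Now exchange the summands one at a time and use Taylor's theorem. First-order terms cancel, and the total change in $\mathbb E\Psi$ is at most
$$O\Big(\frac\beta\delta\cdot\frac J\lambda\Big)+\tilde O\big(n^{23}J(n^3/J)^{3/2}\big)=O(n^{-3}).\qquad∎$$

If the scores at each node of the Gaussian tree are more than $n^{-7}$ apart, then $\Lambda(X)\ge-n^{-7}$ forces the Gaussian history to lie in $\mathcal H$. Indeed, any other history violates an inequality by more than $n^{-7}$ at its first deviation. In particular, taking $K=1$,
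$$d_{\rm TV}(\text{first split of BPE},\ \text{first Gaussian split})=O(n^{-3}).\tag{2}$$

*Proof of Theorem 3.1.* The size claim follows from Lemmas 3.5 and 3.6, with $\mathcal H$ the set of unbalanced histories. Hence $d(C)=Q_k+o(1)$ at depth $k\le K$.

While a split of depth $k<K$ is incomplete, an eligible pair of value at least $Q_k-o(1)$ exists. Eligible pairs at greater depth have value at most $Q_{k+1}+o(1)$. No node can be sorted until some split of depth at least $K$ has been completed.

By Theorem 2.5, BPE therefore completes depths $0,\dots,K-1$ in order, with no other merges. Depth $k$ consists of $(2^{-k-2}+o(1))n^2$ merges of value $Q_k+o(1)$. This proves the limit for $c<1/2$. Every merge has value at most $1+o(1)$, so the case $c=1/2$ follows by continuity. ∎

# Chapter 4. The Optimal Strategy

**Theorem 4.1.** For $0\le c\le1/2$, $\mathrm{OPT}(S,\lfloor cn^2\rfloor)/N\to G(c)$ in probability. This remains true if a merge may replace only some occurrences of its pair.

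## 4.1 Construction

**Lemma 4.2.** $G(c)$ is the supremum of $\prod_i(1-p_i)$ over finite probability vectors with $\sum_ip_i^2\ge1-2c$.

*Proof.* The cases $c=0$ and $c=1/2$ are immediate. Otherwise, take a maximizer among vectors of a fixed length greater than $1/(1-2c)$. Moving two unequal entries toward each other increases the product, so the constraint is tight.

Fix the sum and the sum of squares of three positive entries. Their contribution to the product is then a constant minus $p_1p_2p_3$. These entries are the roots of a cubic. Unless the two largest are equal, we can decrease $p_1p_2p_3$ slightly and keep three positive roots. Hence all positive entries are equal, except possibly for one smaller entry. This is the vector defining $G$. ∎

Given $p$, partition $\Sigma$ into classes of sizes $p_in+O(1)$. Split them off one at a time as left children. This uses at most $cn^2+O(n)$ merges, and dropping $O(n)$ of them costs $o(N)$.

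Put $t_i=\sum_{j>i}p_j$ and $H_i=\prod_{j\le i}(1-p_j)$. By Lemma 2.3, the utility divided by $N$ tends to
$$\sum_iH_{i-1}p_it_i=\sum_i\big[H_i(1-t_i)-H_{i-1}(1-t_{i-1})\big]=\prod_i(1-p_i).$$
This proves the lower bound in Theorem 4.1.

## 4.2 Reduction to One Dimension

Merges involving non-letter tokens contribute $O(N/n)$ in total. Let $E$ be the set of letter pairs merged, so $|E|\le cn^2$. Their contribution is at most $\nu_E$, the largest number of disjoint occurrences in $S$ of pairs from $E$. Changing one letter changes $\nu_E$ by at most one. Thus w.h.p. $\nu_E=\mathbb E\nu_E+o(N)$ for all $2^{n^2}$ sets $E$.

Greedy matching from left to right attains $\nu_E$. Let $\ell_i(y)$ be the probability that it does not match position $i$ to position $i-1$, given $S_i=y$. Then
$$\ell_{i+1}(y)=1-\frac1n\sum_{x:\,(x,y)\in E}\ell_i(x).$$
This map preserves $[0,1]^n$ and has Euclidean Lipschitz constant at most $\sqrt c$. So $\ell_i$ converges geometrically to a fixed point $\ell$, and
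$$\mathbb E\nu_E=\mu N+O(1),\qquad \mu=1-\frac1n\sum_y\ell(y).$$
We must show $\mu\le G(c)$, and may assume $\mu>0$.

Arrange $\ell$ in nonincreasing order as a step function on $[0,1]$. Let $H(t)=1-\int_0^t\ell$, so that $H(1)=\mu$. If $y$ has in-degree $qn$ in $E$, the fixed-point equation gives $\ell(y)\ge H(q)\ge\mu$. Therefore $\psi=H^{-1}\circ\ell$ is well defined and nondecreasing, and $\int_0^1\psi\le c$.

**Definition 4.3 (Profile).** A profile of length $s\le1$ consists of a nondecreasing step function $\psi:[0,s]\to[0,s]$ and a positive continuous function $H$, with $H(0)=1$ and $H'=-H\circ\psi$ away from the jumps of $\psi$. Its *slack* is $\sigma=\int_0^s(t-\psi(t))\,dt$.

In every profile, $H$ is decreasing and convex. The profile just constructed has length one and slack at least $1/2-c$.

## 4.3 Bounding Profiles

**Lemma 4.4.** If $\psi(t)\ge t$ throughout, then $\log H(s)\le-s-\sigma$.

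*Proof.* Convexity gives $H(\psi(t))\ge H(t)-H(\psi(t))(\psi(t)-t)$. Hence
$$-\frac{H'(t)}{H(t)}\ge\frac1{1+\psi(t)-t}\ge1+t-\psi(t).$$
Integrate over $[0,s]$. ∎

**Lemma 4.5.** If $\psi(t)\le t$ throughout, there are $p_i\ge0$ with $\sum p_i=s$, $\sum p_i^2=2\sigma$ and $H(s)\le\prod(1-p_i)$.

*Proof.* Here $\psi$ determines $H$ interval by interval, and $1-t\le H(t)\le1$. We use induction on the number of intervals of $\psi$. With one interval, $\psi=0$ and we take $p_1=s$.

Otherwise, let the last two intervals be $(r,r+p)$ and $(r+p,s)$, and put $q=s-r-p$. Let their values be $\psi_1\le r$ and $\psi_2\le r+p$.

*Case 1: $\psi_2\le r$.* Then $H(s)=H(r)-pH(\psi_1)-qH(\psi_2)$. Replace both values by their weighted mean. This preserves $\sigma$, removes an interval, and by convexity does not decrease $H(s)$.

*Case 2: $\psi_2=r+p$.* Then $H(s)=(1-q)H(r+p)$, and the last interval contributes $q^2/2$ to $\sigma$. Apply induction on $[0,r+p]$ and append $q$.

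*Case 3: $r<\psi_2<r+p$.* Put $w=q(\psi_2-r)$. Then
$$H(s)=H(r)-pH(\psi_1)-qH(r)+wH(\psi_1),\qquad \int_r^s\psi=p\psi_1+qr+w.$$
Hold $r$, $s$ and $\psi_1$ fixed. Both expressions are affine in $(q,w)$ on the compact region $0\le w\le q(s-r-q)$, and each point of this region describes an admissible $\psi$.

Move along the line on which the integral is constant, in a direction that does not decrease $H(s)$. At the boundary we reach Case 1, reach Case 2, or lose an interval. ∎

*Proof of Theorem 4.1.* The function $t-\psi(t)$ changes sign finitely often. At a sign change $t_0$, monotonicity gives $\psi\le t_0$ on the left and $\psi\ge t_0$ on the right. Cutting at these points produces profiles $H(t_0+\cdot)/H(t_0)$, each covered by Lemma 4.4 or Lemma 4.5. Their slacks add and their final values multiply.

Let $\eta(p)=-\log(1-p)-p-p^2/2$, which is nonnegative and increasing. Collect the numbers $p_i$ from all uses of Lemma 4.5. We obtain
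$$\log\mu\le-1-\sigma-\sum_i\eta(p_i).$$
Here $\sum p_i\le1$. The pieces covered by Lemma 4.4 have nonpositive slack, so $\sum p_i^2\ge2\sigma\ge1-2c$.

Scale the $p_i$ down until $\sum p_i^2=1-2c$. Then
$$\log\mu\le-1-\frac12\sum_ip_i^2-\sum_i\eta(p_i)=\sum_i\log(1-p_i)-\Big(1-\sum_ip_i\Big).$$
Complete $p$ to a probability vector by appending many equal entries. As their number grows, the logarithm of the product in Lemma 4.2 tends to the right side above. Hence $\mu\le G(c)$. This upper bound never required a merge to replace every occurrence. ∎

# Chapter 5. Approximation Guarantees

## 5.1 The First Phase

Let $(A,B)$ be BPE's first split and $D=|A|-|B|$. On atypical strings, define the split arbitrarily. Appendix A proves
$$\mathbb ED^2=n/4+\tilde O(\sqrt n),\qquad \mathbb E|D|^3=\tilde O(n^{3/2}).\tag{3}$$

**Theorem 5.1.** The first split has $n^2/4-n/16+\tilde O(\sqrt n)$ merges in expectation. For $m=\lfloor n^2/4\rfloor$,
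$$\mathbb E\,\frac{\mathrm{BPE}(S,m)}{\mathrm{OPT}(S,m)}=1-\frac1{8n}+\tilde O(n^{-3/2}).$$

*Proof.* The first claim follows from $|A||B|=(n^2-D^2)/4$.

On a typical string, $\mathrm{OPT}(S,m)/\lambda=m+O(1)$, as a balanced split shows. After its first split, BPE has $D^2/4+O(1)$ merges left. Omitting errors of $O(n^{-20})$, each has value at most $1/2+|D|/(2n)$.

For a lower bound, the larger side contains $\Omega(n^2)$ pairs of value at least $1/2$. Each replacement destroys at most three of their occurrences. So after $t$ further merges, one of them still has value $1/2-O(t/n^2)$. Therefore
$$\mathrm{BPE}(S,m)/\lambda=m-D^2/8+O(1+|D|^3/n).$$
Now apply (3). ∎

## 5.2 Budgets up to $n^2/2$

**Lemma 5.2.** $F(c)<G(c)$ for $1/4<c\le1/2$.

*Proof.* Differentiating the equations that define $G$ gives $G'=(1-a)^{j-1}$. Since $a\le1/j$, this exceeds $1/2$ on $(1/4,1/3)$. It is at least $4/9$ on $(1/3,3/8)$, and at least $1/e$ afterward.

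On the other hand, $F'=1/2$ on $(1/4,3/8)$, and $F'\le3/8$ afterward. So $G-F$ increases from $0$ at $1/4$ to $1/216$ at $1/3$. Its total decrease after that point is at most
$$\frac1{24}\Big(\frac12-\frac49\Big)+\frac18\Big(\frac38-\frac1e\Big)<\frac1{216}.\qquad∎$$

## 5.3 Larger Budgets

**Lemma 5.3.** Suppose $m=o(n^3)$ and $m/n^2\to c\in[1/2,\infty]$. Then w.h.p.
$$\frac{\mathrm{BPE}(S,m)}N\le\min\Big\{0.3557+0.2889\big(c-\tfrac12\big),\ \ 0.432-0.083\max(1-c,0)\Big\}.$$

*Proof.* Consider the string after the splits of depth less than $K$. We let $n\to\infty$ and then $K\to\infty$, and write $o(1)$ for errors that vanish in this order.

The utility so far is $(F(1/2)+o(1))N$. The last merge was a best merge, and counts of letter pairs never increase. So every later merge has value at most $Q+o(1)$. This gives the first bound.

For the second bound, merges involving non-letter tokens contribute $o(N)$. So do merges within a leaf, since such pairs occupy a fraction $2^{-K}+o(1)$ of the positions of $S$. It remains to count backward merges.

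Call a maximal surviving word whose adjacent pairs are all backward a *run*. A run of length $r$ yields at most $\lfloor r/2\rfloor$ replacements. A run of length two yields none if its pair is never merged.

Place the leaves in $[0,1]$ from left to right, and write $x_k$ for the binary digits of $x$. By Theorem 3.1, the functions $L$ and $R$ converge to
$$L(x)=\prod_{k:\,x_k=1}(1-2^{-k}),\qquad R(y)=\prod_{k:\,y_k=0}(1-2^{-k}).$$

Let $N_k$ count the length-$k$ subwords of runs. Then $\sum_{\rm runs}\lfloor r/2\rfloor=\sum_{k\ge2}(-1)^kN_k$. By Lemma 2.3,
$$\frac{N_k}N\to\iint_{x>y}L(x)R(y)\frac{(x-y)^{k-2}}{(k-2)!}\,dx\,dy.$$
For fixed $K$ the sum over $k$ is finite, and the limit of $N_k/N$ is at most $1/k!$. We may therefore sum the limits. The runs yield at most $(I+o(1))N$, where
$$I=\iint_{x>y}L(x)R(y)e^{y-x}\,dx\,dy.$$

Put $q_k=(1-2^{-k})\exp(-2^{-k})$. Conditioning on the first digit at which $x$ and $y$ differ gives
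$$I=Q\sum_{k\ge1}2^{-k-1}q_k\prod_{j>k}\frac{(1+q_j)^2}{4q_j}.$$
The first six terms of the sum are below $0.0833$, $0.0747$, $0.0486$, $0.0276$, $0.0147$ and $0.0076$. The rest total at most $2^{-7}$, because the integrand is at most $Q$. Thus $I<0.2644\,Q$ and $F(1/2)+I<0.432$.

Finally, we account for pairs that are never merged. By inclusion–exclusion, the number of runs equal to a given backward pair $(x,y)$ is $\lambda$ times
$$\Big(L(x)-\int_x^1L\Big)\Big(R(y)-\int_0^yR\Big)+o(1).$$
The numbers $\gamma_k=-\log(1-2^{-k})-2^{-k}$ satisfy $\gamma_{k+1}\le\gamma_k/4$. Hence $L(x)e^x=\exp(-\sum_kx_k\gamma_k)$ is nonincreasing, and
$$L(x)-\int_x^1L\ \ge\ L(x)e^{x-1}\ \ge\ Q.$$
By symmetry, the other factor is also at least $Q$. When $c<1$, at least $(1-c-o(1))n^2$ backward pairs remain unmerged. Each lowers the bound by at least $(Q^2-o(1))\lambda$, and $Q^2>0.083$. ∎

**Lemma 5.4.** For $0\le s\le1$, a list of at most $(1+s^2)n^2/2$ merges, depending only on $n$ and $s$, w.h.p. has utility $(U(s)+o(1))N$, where
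$$U(s)=(e^s-s\cosh s)/e.$$

*Proof.* Split off the letters $1,2,\dots$ one at a time as left children. As in Section 4.1, this has utility $(1/e+o(1))N$. With letters scaled to $[0,1]$, it leaves $L(x)\to e^{-x}$ and $R(y)\to y$.

Next merge the pairs $(x,y)$ with $x>y>1-s$, in decreasing order of $x$. This matches each decreasing run of surviving letters above $1-s$ from left to right. The alternating sum used in Lemma 5.3 now gives the limiting total
$$\frac1e+\iint_{1-s<y<x<1}y\,e^{y-2x}\,dx\,dy=U(s).\qquad∎$$

The value $U(1)=(1-e^{-2})/2=0.43233\ldots$ is also Flory's density for random pairing on a line [15]. Since it exceeds $0.432$, this fixed list of fewer than $n^2$ merges beats BPE with any budget $o(n^3)$.

**Theorem 5.5.** If $1\le m\le(1/4+o(1))n^2$, then $\mathrm{BPE}(S,m)/\mathrm{OPT}(S,m)\to1$ in probability. For every $\varepsilon>0$ there is $\delta>0$ such that, whenever $(1/4+\varepsilon)n^2\le m=o(n^3)$, the ratio is w.h.p. at most $1-\delta$.

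*Proof.* No merge has value above $1+o(1)$, and the first $(1/4-o(1))n^2$ merges of BPE attain this value. This proves the first claim.

For the second, pass to a subsequence on which $m/n^2\to c\in[1/4+\varepsilon,\infty]$. Theorems 3.1 and 4.1 and Lemma 5.2 handle $c\le1/2$.

As a function of $c=(1+s^2)/2$, the quantity $U$ has derivative $(1-s)\sinh(s)/(es)$. This decreases in $s$, so $U$ is concave in $c$. At $c=0.5$, $0.68$ and $1$, it exceeds $0.3678$, $0.4086$ and $0.4323$, respectively.

Checking endpoints, $U$ therefore exceeds the first bound of Lemma 5.3 on $[0.5,0.68]$ and the second on $[0.68,1]$. For $c\ge1$, use $U(1)>0.432$. The gap is uniform by compactness. ∎

## 5.4 Sensitivity to the Letter Distribution

The optimality of the first phase depends on ties being broken by noise. A tiny systematic bias turns quicksort into selection sort.

**Theorem 5.6.** Let the letters of $S$ be independent with probabilities $p_x=\big(1+(n+1-2x)n^{-6}\big)/n$, and let $N\ge n^{150}$. For $m=\lfloor n^2/4\rfloor$, in probability,
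$$\frac{\mathrm{BPE}(S,m)}{\mathrm{OPT}(S,m)}\to4te^{-t}=0.874\ldots,\qquad t=1-1/\sqrt2.$$

*Proof.* Lemmas 2.2 and 2.3 hold with probabilities in place of normalized cardinalities. Pair values change by $O(n^{-5})$, so the proof of Theorem 2.5 still applies, with this larger error in the values. Within a node, pairs are now ordered by $p_xp_y$ whenever those products differ by at least $n^{-8}$.

Let $x$ be the most probable letter of a node. For every other letter $y$, the pairs $(x,y)$ and $(y,x)$ precede all other pairs containing $y$. So $y$ receives the side opposite to $x$, and every split removes a single letter.

The $i$th split has $n-i$ merges of value $(1-1/n)^{i-1}+o(1)$. Until sorting ends, the only other possible merges are the at most $n$ pairs $(x,x)$. The budget thus covers $(t+o(1))n$ splits, where $t-t^2/2=1/4$.

It follows that $\mathrm{BPE}(S,m)/N\to\int_0^t(1-x)e^{-x}dx=te^{-t}$. A balanced split still gives $\mathrm{OPT}(S,m)/N\to1/4$. ∎

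# Chapter 6. Conclusion and open questions

On long uniformly random strings, BPE and the optimal strategy both impose an order on the alphabet. BPE obtains its order by repeated bisection. For budgets below $n^2/2$, the optimal strategy of Chapter 4 uses classes of equal size, with at most one smaller class, and processes them from left to right. The two agree while there are only two classes, which explains the threshold $n^2/4$.

Three questions remain. The first is to find the exact curves beyond $n^2/2$ merges. The second is to determine how long the string must be: the exponent $150$ comes from Lemma 3.6 and is presumably far too large. The third is to analyze general letter distributions, such as Zipf's law. The product formula extends to them, but Theorem 5.6 shows that the answer can differ sharply from the uniform case.

# Appendix A. The Imbalance of the First Split

We prove (3). By (2), it suffices to work with the Gaussian scores $X=X^\Sigma$. Bounds on random quantities below hold with probability $1-O(n^{-10})$. Since $|D|\le n$, the exceptional events do not affect the estimates.

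**Reduction to independent scores.** The covariance of $X_{xy}$ and $X_{x'y'}$ is
$$\mathbf 1[x=x',y=y']+\frac{\mathbf 1[y=x']+\mathbf 1[x=y']}n-\frac3{n^2}.$$
Let $Z$ be an i.i.d. standard Gaussian matrix, with row means $r_x(Z)$ and column means $c_y(Z)$. Let $\xi$ be an independent standard Gaussian vector. The array $(P_\Sigma Z)_{xy}+(\xi_x+\xi_y)/\sqrt n$ has the covariance above plus $4/n^2$. A common shift of all scores is irrelevant, so we may take
$$X_{xy}=Z_{xy}+\Big(\frac{\xi_x}{\sqrt n}-r_x(Z)\Big)+\Big(\frac{\xi_y}{\sqrt n}-c_y(Z)\Big).$$

Put $z_0=z-1/\log n$. Generate $Z$ from two independent ingredients. The *bulk* is a matrix of normals conditioned to lie below $z_0$. The *top* overwrites each entry, with probability $1-\Phi(z_0)$, by a normal conditioned to lie above $z_0$.

Let $Z^*$ have the same bulk and a fresh top. Let $Z'$ have the same top and a fresh bulk. Then $Z^*$ and $Z'$ are independent i.i.d. Gaussian matrices. Define
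$$v_x=\frac{\xi_x}{\sqrt n}-r_x(Z^*),\qquad w_y=\frac{\xi_y}{\sqrt n}-c_y(Z^*),\qquad W_{xy}=Z'_{xy}+v_x+w_y.$$
The entries of $v$ and $w$ are $\tilde O(n^{-1/2})$, and their sums are $\tilde O(1)$. Conditionally on such $v$ and $w$, the scores $W$ satisfy the hypotheses of Lemma 3.3.

The matrices $Z$ and $Z^*$ differ in $\tilde O(1)$ entries of each row and column. Also, any pair with $X>z$ or $W>z$ belongs to the top of $Z$. On these pairs, therefore, $X-W=\tilde O(1/n)$.

So a letter can be unclean only if one of its top $W$-scores is within $\tilde O(1/n)$ of another or of $z$. This has probability $\tilde O(1/n)$. For two distinct letters, these events are independent apart from the two pairs joining them. A near-tie involving one of those pairs has probability $\tilde O(n^{-2})$. The number of unclean letters thus has second moment $\tilde O(1)$, and Lemma 3.3 gives
$$\mathbb E\big(D(X)-D(W)\big)^2=\tilde O(1).\tag{4}$$

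**Transition probabilities.** Follow the effective steps of the scan of $W$. Let $A$, $B$ and $U$ be the current sets of left, right and free letters, and put $u=|U|$ and $m_{xy}=v_x+w_y$.

All steps occur at levels in $[z,\log n]$. On the exceptional event, continue with uniform choices. In this range $(\log h)'=O(\log n)$ and $(\log h)''=O(1)$. So the next effective pair is $\omega$ with probability
$$\frac{1+\zeta(m_\omega-\bar m)+\tilde O(1/n)}{u(n-1)},\tag{5}$$
where $\zeta=O(\log n)$ and $\bar m$ is the mean of $m$ over effective pairs. In particular, the choice is uniform up to a factor $1+\tilde O(n^{-1/2})$.

**The perturbations nearly cancel.** We claim that the sums of $v$ and $w$ over each of $U$, $A$ and $B$ remain $\tilde O(1)$.

Let $\bar v$ be the mean of $v$ over $U$, and suppose $u\ge3$. Under a uniform choice, $\bar v$ has zero drift. Its increments are $\tilde O(n^{-1/2}/u)$, so under (5) its drift is $\tilde O(1/(nu))$. Azuma's inequality gives $\bar v=\tilde O((nu)^{-1/2})$, which proves the claim for $U$.

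The sum of $v$ over $A$ has increments $\tilde O(n^{-1/2})$ and drift $O(|\bar v|)+\tilde O(1/n)$. These drifts total $\tilde O(1)$, so Azuma's inequality proves the claim for $A$. The other cases are identical, and the last two letters contribute $\tilde O(n^{-1/2})$.

It follows that $m$ sums to $\tilde O(n)$ over each of $U\times B$, $A\times U$ and the off-diagonal part of $U\times U$. By (5), the conditional one-step changes satisfy
$$\mathbb E\Delta D=-\frac D{n-1}+\tilde O(1/u),\qquad \mathbb E\Delta u=-\frac{n+u-2}{n-1}+\tilde O(n^{-1/2}).$$

**The variance.** Let $\tau\le n$ be the number of steps. At step $j$, multiply $D$ and $n+u-2$ by $(1-\frac1{n-1})^{-j}$. The resulting processes have bounded increments, and total drifts $\tilde O(1)$ and $\tilde O(\sqrt n)$. Azuma's inequality gives $|D|=\tilde O(\sqrt n)$ throughout. Since $u$ falls from $n$ to $0$, it also gives
$$\Big(1-\frac1{n-1}\Big)^{-\tau}=2+\tilde O(n^{-1/2}).\tag{6}$$

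At every step, $(\Delta D)^2=\Delta u+2$. Hence
$$\mathbb E\Delta(D^2+u-1)=-\frac{2(D^2+u-1)}{n-1}+\tilde O\Big(\frac{\sqrt n}u+n^{-1/2}\Big).$$
The errors total $\tilde O(\sqrt n)$. Optional stopping yields
$$\mathbb E\Big[(D(W)^2-1)\Big(1-\frac2{n-1}\Big)^{-\tau}\Big]=n+\tilde O(\sqrt n).$$
By (6), the second factor is $4+\tilde O(n^{-1/2})$. Thus $\mathbb ED(W)^2=n/4+\tilde O(\sqrt n)$, and also $\mathbb E|D(W)|^3=\tilde O(n^{3/2})$. By (4) and the bound $|D(X)-D(W)|\le2n$, both estimates hold for $D(X)$. This proves (3). ∎
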